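\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title{Learner-Private Convex Optimization with Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner wants to locate the minimizer of a random convex function with accuracy $\epsilon$. An eavesdropper who sees her queries should have probability at most $1/L$ of locating it with accuracy $\delta$. Xu, Xu and Yang showed that, under a Dirichlet process prior and gradient feedback, this requirement multiplies the query complexity by a factor of order $L$. We ask what happens when the oracle reports the value of the function, with or without its gradient.

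Under the same prior and privacy criterion, the overhead becomes additive: it is $O(L)$, uniformly in $\epsilon$. If queries are counted in expectation, the optimal number for fixed $\delta$ and $L$ is $2L\log^*(1/\epsilon)+O(1)$ with values and gradients, and $4L\log^*(1/\epsilon)+O(1)$ with values alone, where $\log^*$ is the iterated logarithm. Under Pitman--Yor priors it has order $L\log\log(1/\epsilon)$, and we find the exact constants. The lower bounds hold for all adaptive strategies with exact real-valued responses. They rest on a volume estimate for the masses of two small atoms next to the minimizer.
\end{abstract}

\section{Introduction}

The queries of an optimization algorithm accumulate at its solution, so anyone who watches them can recover that solution. Learner-private convex optimization, introduced by Xu, Xu and Yang~\cite{XXY}, measures how many additional queries it takes to prevent this. A central finding of~\cite{XXY} is a contrast between two notions of privacy. Minimax privacy at level $L$ adds about $2L$ queries at most. Bayesian privacy, with the gradient drawn from a Dirichlet process, requires order $L\log(\delta/\epsilon)$ queries, as in binary search.

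The oracle of~\cite{XXY} returns only the gradient, whereas the usual first-order oracle also returns the function value. Without privacy this makes no difference in the worst case: bisection is optimal for both. It is therefore natural to expect that it makes little difference with privacy.

We show that it changes the answer. Once values are available, Bayesian privacy costs only $O(L)$ additional queries, however small $\epsilon$ is. The reason is that the minimizer of a typical function from the prior can be found in about $\log^*(1/\epsilon)$ queries, so decoy searches fit inside the budget that the learner must reserve for the worst case anyway. We also determine this typical cost with its exact constant, for every privacy level and for the larger family of Pitman--Yor priors. The table summarizes the results for fixed $\delta,L$ and $\epsilon\to0$. Here $\varphi=(1+\sqrt5)/2$, and $\sigma\in(0,1)$ is the Pitman--Yor discount.

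\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|ccc}
Response & Dirichlet, fixed budget & Dirichlet, expected & Pitman--Yor, expected\\\hline
$f'$ \cite{XXY} & $\Theta(L\log\frac1\epsilon)$ & & \\
$f$ and $f'$ & $\log_2\frac1\epsilon+O(L)$ & $2L\log^*\frac1\epsilon+O(1)$ & $\sim\dfrac{2L\log\log(1/\epsilon)}{\log(1+1/\sigma)}$\\
$f$ & $\log_\varphi\frac1\epsilon+O(L)$ & $4L\log^*\frac1\epsilon+O(1)$ & $\sim\dfrac{2L\log\log(1/\epsilon)}{\log\big((1+\sqrt{1+4/\sigma})/2\big)}$
\end{tabular}
\end{center}

\subsection{Related Work}

\emph{Private sequential learning.} The model with binary responses is due to Tsitsiklis, Xu and Xu~\cite{TXX}. Its Bayesian complexity was determined in~\cite{Xu,XXY19}, and~\cite{XXY} is the closest work to ours. That paper proposes other kinds of feedback, including bandit feedback, as a direction for research; our value oracle is the noiseless form of bandit feedback. Noisy models with other privacy criteria appear in~\cite{THL,SZ}. We borrow three devices from this literature: sampled decoys in separated regions of equal probability~\cite{XXY}, the adversary who picks a random query~\cite{Xu}, and its variant that ignores the early queries~\cite{XXY19}.

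\emph{Univariate minimization.} Intersecting two tangents is the cutting-plane step of Cheney and Goldstein~\cite{CG} and Kelley~\cite{Kel}. Safeguarded methods based on tangents or chords, with better than linear convergence, are developed in~\cite{LM,MS}; see also~\cite{OH}. Our search routine is of this classical type. Its analysis on functions with a dense random set of kinks, and the proof that it is optimal there, are new to our knowledge even without privacy.

\emph{Average-case root finding.} Novak, Ritter and Wo\'zniakowski~\cite{NRW} proved that finding a zero of a smooth function under an integrated Wiener measure takes order $\log\log(1/\epsilon)$ evaluations on average, but order $\log(1/\epsilon)$ without adaptive stopping. Oliveira and Takahashi~\cite{OT} combine superlinear convergence with the worst-case count of bisection. Our fixed-budget strategy likewise exploits its lead over bisection, and spends that lead on decoys.

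\section{The Model: Private Optimization with Value Feedback}

\paragraph{Learner} Let $\cF$ be the class of Lipschitz convex functions on $[0,1]$ with a unique minimizer. The truth is $f^*\in\cF$, and its minimizer is $X^*$. The learner chooses each query $q\in[0,1]$ as a measurable function of the earlier responses and a private random seed. The \emph{first-order oracle} returns $f^*(q)$ and the right derivative $(f^*)'(q)$ (the left derivative if $q=1$). The \emph{value oracle} returns only $f^*(q)$. We treat them together by setting
\[
(s,\kappa,b)=\begin{cases}(0,\,2,\,2)&\text{for the first-order oracle},\\ (1,\,4,\,\varphi)&\text{for the value oracle}.\end{cases}
\]
Thus $s+1$ queries determine a tangent or a chord, and $\kappa=2(s+1)$. The learner stops after an adaptively chosen number $n$ of queries and outputs $\widehat X\in[0,1]$. Her strategy is \emph{$\epsilon$-accurate} if $|\widehat X-X^*|\le\epsilon/2$ for every $f^*\in\cF$ and every seed.

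\paragraph{Prior} Fix $\alpha>0$ and $\sigma\in[0,1)$. Take independent $U_i\sim\mathrm{Unif}[0,1]$ and $V_i\sim\mathrm{Beta}(1-\sigma,\alpha+i\sigma)$, and put
\[
\mu=\sum_{i\ge1}w_i\delta_{U_i},\qquad w_i=V_i\prod_{j<i}(1-V_j).
\]
The law of $\mu$ is the Pitman--Yor process $\mathrm{PY}(\sigma,\alpha)$~\cite{PY}. Given an independent random scale $\gamma>0$, let
\begin{equation}\label{eq:f}
f^*(x)=\gamma\int\big(|x-y|-y\big)\,\mu(dy).
\end{equation}
Then $(f^*)'(x)=\gamma(2\mu([0,x])-1)$, and $X^*$ is the median of $\mu$. For $\sigma=0$, $\mu$ is a Dirichlet process~\cite{Set} and we recover the prior of~\cite{XXY}.

\paragraph{Adversary} The adversary knows the prior and the strategy. He sees the whole query sequence, including its length, and none of the responses. For an integer $L\ge1$, the strategy is \emph{$(\delta,L)$-private} if each of his randomized estimators $\widetilde X$ satisfies $\PP\{|\widetilde X-X^*|\le\delta/2\}\le1/L$.

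\paragraph{Private query complexity} Among $\epsilon$-accurate, $(\delta,L)$-private strategies, let $N(\epsilon,\delta,L)$ be the smallest worst-case value of $n$, and let $\overline N(\epsilon,\delta,L)$ be the infimum of $\E n$. The first quantity is the Bayesian complexity of~\cite{XXY} with the oracle changed.\footnote{The seed in~\cite{XXY} has a finite alphabet. Our lower bounds allow any seed. The strategies for Theorems~\ref{thm:fixed} and~\ref{thm:mean} need only finitely many finite-valued random choices, because a decoy matters only through a bounded number of queries on a finite grid.}

Logarithms have base $2$ unless indicated, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. ``Within $r$'' means at distance at most $r$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\alpha$ and $\sigma$ unless other parameters are explicitly held fixed.

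\section{Main Results}

In this section $\sigma=0$, and $H=H(\alpha)\ge1$ is an upper bound on the density of $X^*$ (Lemma~\ref{lem:prior}).

\subsection{Fixed-budget formulation}

\begin{theorem}[Fixed-Budget Query Complexity]\label{thm:fixed}
If $2\epsilon\le\delta<1/(20HL)$, then for both oracles
\[
\max\Big\{\log_b\frac1\epsilon,\;L+\log_b\frac\delta\epsilon-3\Big\}\le N(\epsilon,\delta,L)\le\log_b\frac1\epsilon+CL.
\]
\end{theorem}

Without privacy the complexity is $\log_b(1/\epsilon)+O(1)$, attained by bisection or by golden-section search~\cite{Kie}. The overhead is therefore always $O(L)$, and it is $\Theta(L)$ once $L\ge2\log_b(1/\delta)+C$. With gradients alone, $N\ge cL\log(\delta/\epsilon)$ by~\cite[Theorem 2]{XXY}.

\subsection{Expected-budget formulation}

\begin{theorem}[Expected Query Complexity]\label{thm:mean}
If $2\epsilon\le\delta<1/(20HL)$, then for both oracles
\[
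\overline N(\epsilon,\delta,L)=\kappa\log^*\frac1\delta+\kappa L\Big(\log^*\frac1\epsilon-\log^*\frac1\delta\Big)+O(L).
\]
\end{theorem}

The error term is uniform in $\epsilon$ and $\delta$, and the leading constants do not depend on $\alpha$. For $L=1$ privacy is vacuous, so the average-case complexity of minimizing $f^*$ is $\kappa\log^*(1/\epsilon)+O(1)$.

\section{Discussion}

\paragraph{A motivating example} Up to scale and an additive constant, \eqref{eq:f} is the expected cost of stocking a quantity $x$ when demand has law $\mu$ and shortage and surplus are equally costly. A gradient query then reports the probability of a shortage, while a value query reports the cost.

\paragraph{Comparisons with gradient feedback} Without privacy and with a fixed budget, gradients are better than values: they need $\log(1/\epsilon)$ queries, against about $1.44\log(1/\epsilon)$. For large $L$ and small $\epsilon$, Theorem~\ref{thm:fixed} reverses this ranking by a factor of order $L$. Theorem~\ref{thm:mean} explains why. Bayesian privacy multiplies the typical cost of the final part of the search by $L$, and with values that cost is far below the worst case.

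\paragraph{Open questions} We have not optimized the constants hidden in $O(L)$, and the best coefficient of $L$ in Theorem~\ref{thm:fixed} is unknown. Our results concern exact responses in one dimension. It would be useful to know how much noise in the values can be tolerated before the overhead becomes multiplicative again.

\section{Proof of Main Results}

\subsection{Overview of Main Ideas}

\paragraph{Upper bounds} The median is an atom of $\mu$. Under the Dirichlet prior, the other atoms within $h$ of it typically have total mass $e^{-\Theta(1/h)}$. At scale $h$ the function is thus almost exactly V-shaped, and intersecting one line from each side gives an exponentially better estimate. This costs $\kappa$ queries, and $\log^*(1/\epsilon)$ repetitions suffice.

For privacy, the learner samples entire decoy functions and searches for their minimizers too. With a fixed budget, she does so as long as she stays within $O(L)$ queries of the pace of bisection. She falls behind so rarely that doubling the number of candidates pays for that event.

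\paragraph{Lower bounds} Exact responses contain infinitely many bits, so we count dimensions instead. We reveal all of $\mu$ except the median atom and the masses of two small atoms on its left. We also reveal the total mass and first moment of these three atoms. Two unknowns remain, and $X^*$ depends on them. A query on the right says nothing about them beyond its side, and a value on the left supplies one linear equation. Hence the learner cannot reach a much finer scale until she has $s+1$ nearby queries on each side.

\subsection{Preliminaries}\label{sec:prelim}

Everything in this subsection holds for all $\sigma\in[0,1)$. Put
\[
w^*=\mu(\{X^*\}),\qquad R(\ell)=\mu([X^*-\ell,X^*+\ell])-w^*,
\]
and define the event
\[
G(h,\theta)=\{3h\le X^*\le1-3h,\ w^*>0,\ R(3h)\le\theta w^*/5\}.
\]
The next lemma is proved in Appendix~\ref{app:prior}. For $\sigma=0$, part (a) also follows from~\cite[Lemma 2]{XXY}.

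\begin{lemma}\label{lem:prior}
Let $h,\theta,t\in(0,1]$.
\begin{enumerate}
\item[(a)] There is $H=H(\alpha,\sigma)\ge1$ such that $\PP\{X^*\in I\}\le H|I|^{1-\sigma}$ for every interval $I$.
\item[(b)] $\PP\{w^*<t\}\le Ct^{(1-\sigma)^2}$.
\item[(c)] If $\sigma=0$, then $\PP(G(h,\theta)^c)\le Ch\log(2/h)\log(2/(h\theta))$. If $\sigma>0$ and $\beta\in(0,1/\sigma)$ is fixed, then $\PP(G(h,h^\beta)^c)\le Ch^c$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cross}
Suppose $w^*>0$ and the points $p'\le p<X^*<q\le q'$ are within $\ell$ of $X^*$. Consider the line through the graph of $f^*$ at $p',p$ and the line through it at $q,q'$, using the tangent when two points coincide. The lines cross at an abscissa $z$ with $|z-X^*|\le(q-p)R(\ell)/w^*$.
\end{lemma}

\begin{proof}
Within $\ell$ of $X^*$, the function $f^*/\gamma$ is the sum of an affine function, $w^*|x-X^*|$, and a convex $R(\ell)$-Lipschitz function $\psi$. At $X^*$, the corresponding lines for $\psi$ differ from $\psi(X^*)$ by at most $2R(\ell)(X^*-p)$ and $2R(\ell)(q-X^*)$. So the right line of $f^*/\gamma$ minus its left line has absolute value at most $2R(\ell)(q-p)$ at $X^*$. By convexity of $\psi$, its slope is at least $2w^*$.
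\end{proof}

\paragraph{The search routine} The \emph{stencil} of a point $x$ at scale $h$ is $\{x\pm h\}$ for the first-order oracle and $\{x\pm h,x\pm2h\}$ for the value oracle. Querying it gives a left line and a right line. It \emph{passes} if the left slope is negative and the right slope is positive. A stencil that is not contained in $[0,1]$ fails without being queried. Call $x$ \emph{centered} if $|x-X^*|<h$. For every function in $\cF$, passing implies $|x-X^*|\le2h$, and a centered stencil contained in $[0,1]$ passes.

Suppose $h\le1$ is a power of $2$ and $x$ is a multiple of $h$ within $2h$ of $X^*$. To \emph{recenter} $x$ at scale $h$, query the points $x+ih\in[0,1]$ with $|i|\le2$ and keep one of smallest value. By unimodality the result is centered.

We use the scales $h_k=2^{-g_k}$, where $g_0=0$ and, for $k\ge1$,
\[
g_1=80,\quad g_{k+1}=2^{g_k/8}\quad\text{if }\sigma=0;\qquad\qquad g_k=2^{k-1}\quad\text{if }\sigma>0.
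\]
For $\sigma=0$ and $k\ge1$ we have $g_{k+1}\ge8g_k$, and hence $g_{k+2}\ge2^{g_k}$. Also $g_{k+1}\le2^{g_k}$ and $g_{k+1}/16\ge2^{g_k/16}$, so $\log^*(1/h_k)=k+O(1)$.

A \emph{state at level $k$} is a multiple $x_k\in[0,1]$ of $h_k$ within $2h_k$ of $X^*$. For example, $x_0=0$ is a state at level $0$. A search begins by querying the stencil of its initial state, and then repeats Algorithm~\ref{alg}. It is $\epsilon$-accurate on all of $\cF$ once it reaches level $k_\epsilon=\min\{k:4h_k\le\epsilon\}$.

\begin{algorithm}[H]
\caption{Advancing from level $k$ to level $k+1$}\label{alg}
\begin{enumerate}
\item If the stencil of $x_k$ passes, round the crossing of its lines to the nearest multiple $x$ of $h_{k+1}$, and query the stencil of $x$ at scale $h_{k+1}$. If this passes too, return $x_{k+1}=x$.
\item If nothing was returned, recenter $x_k$ at scale $h_k$, query its stencil, and try step 1 once more.
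\item If nothing was returned, recenter successively at scales $h_k/2,h_k/4,\dots,h_{k+1}$. Query the stencil of the resulting point and return that point.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:search}
There is a function $Z$ with $\E Z(f^*)^2\le C$ such that a search from any state at any level $k$ reaches level $k'\ge k$ in at most $\kappa(k'-k)+Z(f^*)$ queries. For every function in $\cF$ and $k'\ge1$, it uses at most $Cg_{k'}$ queries, all multiples of $h_{k'}$.
\end{lemma}

\begin{proof}
Steps 1, 2 and 3 cost at most $\kappa$, $13$ and $5g_{k+1}+4$ queries. This gives the second claim.

Call level $k$ good if $G_k=G(h_k,h_{k+1}/h_k)$ holds. Suppose it is good and $x_k$ is centered. Its stencil passes, and Lemma~\ref{lem:cross} gives $|x-X^*|\le\frac25h_{k+1}+\frac12h_{k+1}$. So step 1 returns a centered point. It follows that step 3 is never reached at a good level, and that step 2 is reached at most once in each run of consecutive good levels. We may therefore take
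\[
Z=C\Big(1+\sum_{k\ge0}g_{k+1}\mathbf 1_{G_k^c}\Big).
\]
For $\sigma=0$ and $k\ge1$, Lemma~\ref{lem:prior}(c) bounds the $L^2$ norm of the $k$th term by $Ch_k^{1/2}g_{k+1}^2=Ch_k^{1/4}$. For $\sigma>0$, the same lemma with $\beta=1$ bounds it by $C2^kh_k^{c/2}$. Both bounds are summable.
\end{proof}

\paragraph{Decoy functions} Values alone need not reveal which side of a given point contains $X^*$. We therefore form the regions of equal probability using a statistic that the learner does observe.

\begin{lemma}\label{lem:decoy}
Let $\tau$ be a finite-valued random variable, known to the learner, that determines all queries so far. Suppose $\PP\{X^*\in I\mid\tau\}<1/(10L)$ for every interval $I$ of length $\delta$. With $10L+1$ more queries, the learner can construct a fair bit $\chi$ and candidates $f_1,\dots,f_L$ such that:
\begin{enumerate}
\item[(a)] one candidate, whose index she knows, is $f^*$, and she knows the others completely;
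\item[(b)] the candidates are independent given $(\tau,\chi)$, and $\E\sum_j\psi(\tau,f_j)=L\,\E\psi(\tau,f^*)$ for all $\psi\ge0$;
\item[(c)] if all later queries are determined by $(\tau,f_1,\dots,f_L)$, the strategy is $(\delta,L)$-private.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\tau$. Let $\Psi$ be the continuous distribution function of $X^*$, and let $K=10L$. Query points $0=\xi_0<\dots<\xi_K=1$ with $\Psi(\xi_i)=i/K$, and let $i^*$ be the first index of smallest value. Unimodality gives $|\Psi(X^*)-i^*/K|\le1/K$. Since $\Psi(X^*)$ is uniform,
\[
(i-1)/K\le\PP\{i^*<i\}\le\PP\{i^*\le i\}\le(i+1)/K.
\]
When $i^*=i$, draw $U$ uniformly between the two middle quantities. Then $U$ is uniform on $[0,1]$, and $|U-\Psi(X^*)|\le2/K$.

Cut $[0,1]$ into $2L$ equal intervals, and let $\chi$ be the parity of the index of the one containing $U$. Let $I_1,\dots,I_L$ be the intervals of that parity, with $U\in I_{j^*}$. Put $f_{j^*}=f^*$. For $j\ne j^*$, independently draw $f_j$ from the law of $f^*$ given $U\in I_j$.

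Given $(\chi,j^*)$, the candidates have a product law that does not depend on $j^*$. So $j^*$ is uniform given $(\chi,f_1,\dots,f_L)$, which proves (b). The values of $\Psi$ at the minimizers of two candidates differ by at least $1/(2L)-4/K=1/K$. These minimizers are thus more than $\delta$ apart, and an estimate is within $\delta/2$ of at most one of them. This proves (c).
\end{proof}

To run a search on a decoy $f_j$, the learner submits its queries to the oracle, ignores the responses, and uses those of $f_j$ in their place.

\subsection{Proof under the Fixed-Budget Setting}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:decoy} with constant $\tau$ and with $2L$ in place of $L$. Its hypothesis holds by Lemma~\ref{lem:prior}(a). Let $k_0$ be the largest $k$ with $h_k\ge1/L$, and query all multiples of $h_{k_0}$ in $[0,1]$. For each candidate, the best of these points is a state at level $k_0$. So far at most $23L$ queries have been used.

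In round $k=k_0,\dots,k_\epsilon-1$, advance the $2L$ candidates from level $k$ to level $k+1$, in the order of their indices. Call this the \emph{ideal strategy}. It is $(\delta,2L)$-private. Put
\begin{equation}\label{eq:B}
B=\max_{k\ge k_0}\big(2\kappa L(k+1-k_0)-g_k\big)_+,
\end{equation}
and let $A\ge23$ be a constant to be chosen. The actual strategy follows the ideal one unless a query of some round $k$ would bring the total above $AL+B+g_k$. In that case it \emph{aborts}: it drops the decoys and finishes by bisection or golden-section search, starting from the level-$k$ state of $f^*$.

\medskip\noindent\textbf{Privacy.} By Lemma~\ref{lem:search}, an abort requires $\sum_jZ(f_j)>(A-23)L$. Given $\chi$, the summands are independent, and their sum has mean at most $4L\,\E Z$ and variance at most $4L\,\E Z^2$. For large enough $A$, Chebyshev's inequality bounds the probability of an abort by $1/(2L)$. Otherwise the two strategies coincide, so any adversary succeeds with probability at most $1/(2L)+1/(2L)$.

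\medskip\noindent\textbf{Query complexity.} The strategy is $\epsilon$-accurate on all of $\cF$. If it aborts in round $k$, it uses at most
\[
AL+B+g_k+\log_b(4h_k/\epsilon)+O(1)\le\log_b(1/\epsilon)+B+O(L)
\]
queries, because $g_k\le\log_b(1/h_k)$. The same bound holds without an abort, because $g_{k_\epsilon-1}<\log(4/\epsilon)$. Finally, $g_{k_0+3}\ge1/h_{k_0+1}>L$, so $g_{k_0+3+i}\ge8^iL$ for $i\ge0$. Hence $B=O(L)$.
\end{proof}

The lower bound uses a local version of the classical worst-case arguments~\cite{Kie,NY}. We prove it at the end of this subsection.

\begin{lemma}\label{lem:resist}
Let $\epsilon\le r<1$. Suppose that, for some function in $\cF$ and some seed, an $\epsilon$-accurate strategy makes no query within $r$ of the minimizer up to time $n_0$. Then it uses more than $n_0+\log_b(r/\epsilon)$ queries on some function in $\cF$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
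Taking $n_0=0$ and $r\uparrow1$ gives $N\ge\log_b(1/\epsilon)$. Next, each query is a possible estimator for the adversary, so it is within $\delta/2$ of $X^*$ with probability at most $1/L$. With positive probability none of the first $L-1$ queries is that close. Apply Lemma~\ref{lem:resist} with $n_0=L-1$ and $r=\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resist}]
We continue the run adversarially. We maintain a convex function $F$, a level $v$, and the interval $D=\{F<v\}$. Every response agrees with $F$ and comes from a point where $F>v$, with one possible exception: for the value oracle, one point $p\in D$ may have received the response $v$. Initially $F$ is the given function and $v$ is just below the smallest value seen, so that $|D|>r$. If there has been no query, take $v>\max F$.

For any $x\in D$ and small $\eta>0$, the function $\max\{F,\,v+\eta(|\cdot-x|-|p-x|)\}$ agrees with all responses and has the unique minimizer $x$. (Omit $|p-x|$ if there is no $p$.) So the strategy cannot stop while $|D|>\epsilon$.

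To \emph{cut at $q$}, replace $F$ by $\max\{F,\,v+\eta^2\pm\eta(\cdot-q)\}$. For small $\eta$ this leaves $F$ unchanged near the earlier queries where $F>v$, and it makes $F(q)>v$. It keeps the part of $D$ on a chosen side of $q$, up to an arbitrarily small loss.

For the first-order oracle, cut at each new query, keep the longer side, and answer according to $F$. This retains at least half of $D$, up to the small loss.

For the value oracle, a query outside $D$ is answered after a cut that keeps the side of $D$. The first query inside $D$ receives the response $v$ and becomes $p$; a repetition of $p$ receives $v$ again. Let $l,l'$ be the lengths of $D$ on the two sides of $p$, and put
\[
\Phi=\max\{l,\,l',\,(l+l')/\varphi\},\qquad\text{so that}\quad |D|/\varphi\le\Phi\le|D|.
\]
If a new query $q\in D$ lies on the side of length $l'$, we have two options. We can cut at $q$, keep the side containing $p$, and answer according to $F$. This preserves a side of length $l$. Or we can lower $v$ by $\eta^2$, cut at $p$ with the same $\eta$, keep the side containing $q$, and make $q$ the new exceptional point. This respects the old response at $p$ and leaves $|D|$ arbitrarily close to $l'$. Since $1+\varphi=\varphi^2$, we have $\max\{l,l'/\varphi\}\ge\Phi/\varphi$. So one option divides $\Phi$ by at most $\varphi$, up to the small loss.

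For both oracles, we can thus keep $|D|>rb^{-j}$ after $j$ further queries. The lemma follows.
\end{proof}

\subsection{Proof under the Expected-Budget Setting}

Write $\Delta=\log^*(1/\epsilon)-\log^*(1/\delta)$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mean}]
Let $C_1$ be a large constant. If $\log^*(1/\delta)\le\log^*L+C_1$, use the ideal strategy of the previous subsection with $L$ candidates. By Lemmas~\ref{lem:search} and~\ref{lem:decoy}, its expected cost is at most $\kappa L(k_\epsilon-k_0)+O(L)\le\kappa L\Delta+O(L)$.

Otherwise $\delta$ is small, and in particular $\delta<(10HL)^{-2}$. The learner now begins without decoys. A rare query sequence could reveal $X^*$, so we arrange that no rare sequence ever occurs.

Record a search from level $0$ to level $k$ as a word: its queries, followed by a terminal symbol giving $x_k$. By Lemma~\ref{lem:search}, the prefixes of all such words form a tree with at most $2^{C_2g_k^2}$ nodes, for a constant $C_2\ge1$. Put $T=\delta^{-1/8}$, and use the tree of the largest level $k_1$ for which this bound is at most $T$. Then $k_1=\log^*(1/\delta)+O(1)$ and $k_1\le\min\{T,k_\epsilon\}$.

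Call a node \emph{heavy} if the search passes through it with prior probability at least $T^{-2}$. Independently of $f^*$, the learner marks at most one node, each with probability $T^{-2}$. She runs the search and halts at the first node $\tau$ that is a leaf, is marked, or would be followed by a node that is not heavy. She can recognize the last case before submitting the next query.

The search reaches a node that is not heavy with probability at most $1/T$, and a mark exists with probability at most $1/T$. So $\tau$ is a leaf with probability at least $1-2/T$. Every possible value of $\tau$ is heavy, and it is attained whenever that node is both marked and on the search path. Each value therefore has probability at least $T^{-4}=\sqrt\delta$. Consequently, for $|I|=\delta$,
\[
\PP\{X^*\in I\mid\tau\}\le H\sqrt\delta<1/(10L).
\]

Apply Lemma~\ref{lem:decoy}. If $\tau$ is a leaf, all candidates share the state $x_{k_1}$, and their searches start there. Otherwise their searches start at level $0$. The strategy is private and accurate, and its expected cost is at most
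\[
\kappa k_1+\E Z+10L+1+L\big(\kappa(k_\epsilon-k_1)+2\kappa k_1/T+\E Z\big)=\kappa\log^*\frac1\delta+\kappa L\Delta+O(L).\qedhere
\]
\end{proof}

For the lower bound, regard $\widehat X$ as an extra final query that is neither counted nor seen by the adversary. Then some query is always within $\epsilon/2$ of $X^*$. For $r\ge\epsilon/2$, let $Q(\ell,r)$ be the number of queries within $\ell$ of $X^*$ that precede the first query within $r$ of $X^*$. We use the following lemma, proved below.

\begin{lemma}\label{lem:shell}
Let $\sigma=0$, $\ell\le1/16$ and $\ell'=2^{-\ell^{-4}}$. For any strategy, the following holds with probability at least $1-C\ell$. If some query is within $\ell'$ of $X^*$, then the first such query is preceded by at least $\kappa$ queries whose distances from $X^*$ lie in $(\ell',\ell]$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mean}]
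\textbf{Step 1: count the queries near $X^*$.} Let $\ell_0=\ell\le1/16$ and $\ell_{k+1}=2^{-\ell_k^{-4}}$. The numbers $y_k=8\log(1/\ell_k)$ satisfy $y_{k+1}\le2^{y_k}$. So at least $\log^*(1/r)-\log^*(1/\ell)-O(1)$ indices $k$ have $\ell_{k+1}\ge r$. Apply Lemma~\ref{lem:shell} at each of them. The ranges $(\ell_{k+1},\ell_k]$ are disjoint and $\sum_k\ell_k\le1$, so
\begin{equation}\label{eq:Q}
\E\big(\kappa\log^*(1/r)-\kappa\log^*(1/\ell)-Q(\ell,r)\big)_+\le C.
\end{equation}

\textbf{Step 2: discard the early queries.} Put $n_0=\kappa\log^*(1/\delta)$, $n'=(n-n_0)_+$ and $Q_0=Q(1/16,\delta/2)$. Let $Q'$ be the number of the last $n'$ queries that are within $\delta/2$ of $X^*$. None of the first $Q_0$ queries is that close. Hence $Q'\ge Q(\delta/2,\epsilon/2)-(n_0-Q_0)_+$. Since also $n\ge Q_0$, inequality~\eqref{eq:Q} gives
\[
\E\min\{n,n_0\}\ge n_0-C,\qquad\E\min\{Q',\kappa\Delta\}\ge\kappa\Delta-C.
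\]

\textbf{Step 3: use privacy.} An adversary who picks one of the last $n'$ queries uniformly shows that $\E[Q'/n']\le1/L$, where $0/0=0$. For any $a\ge0$ we have $n'+L^2aQ'/n'\ge2L\sqrt{aQ'}\ge2L\min\{Q',a\}$. Therefore
\begin{equation}\label{eq:amgm}
\E n'\ge2L\,\E\min\{Q',a\}-La.
\end{equation}
Taking $a=\kappa\Delta$ yields $\E n=\E\min\{n,n_0\}+\E n'\ge n_0+\kappa L\Delta-CL$.
\end{proof}

Lemma~\ref{lem:shell} follows from our main estimate, which holds for every $\sigma\in[0,1)$. Let $0<8r\le d\le\ell\le1$, $0<m\le\bar m\le1$, $t\in(0,1]$, and let $J$ be a positive integer. Define two events.
\begin{itemize}
\item $\cH(\ell,m,\bar m,t)$: we have $w^*\ge t$, and each of $[X^*-\ell,X^*-3\ell/4]$ and $[X^*-\ell/2,X^*-\ell/4]$ contains an atom with mass in $[m,\bar m]$.
\item $\cE(\ell,d,r,J)$: some query is within $r$ of $X^*$. Of the queries preceding the first such query, fewer than $J$ are within $\ell$ of $X^*$, at most $s$ lie in $[X^*-\ell,X^*)$, and none lies in $[X^*-d,X^*)$.
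\end{itemize}

\begin{lemma}\label{lem:key}
For any strategy,
\[
\PP(\cE\cap\cH)\le CJ^2\,t^{-3}\,\ell^2\,\bar m\,m^{-2-2\sigma}\,\frac rd.
\]
The same bound holds for the mirror images of these events, with left and right exchanged.
\end{lemma}

\begin{proof}
\textbf{Step 1: isolate two unknowns.} Call a triple of atoms, with locations $y_1<y_2<x$ and masses $u_1,u_2,w$, a \emph{witness} if $x=X^*$, the triple meets the conditions in $\cH$, and $\cE$ occurs. It suffices to bound the expected number of witnesses. Put
\[
M=u_1+u_2+w,\qquad S=u_1y_1+u_2y_2+wx.
\]
By formula~\eqref{eq:palm} in Appendix~\ref{app:palm}, this expectation is an integral over
\[
\mu=u_1\delta_{y_1}+u_2\delta_{y_2}+w\delta_x+(1-M)\mu',
\]
where $\mu'$ has a fixed law and the six coordinates have density $C(u_1u_2w)^{-1-\sigma}(1-M)^{\alpha+3\sigma-1}$. Replace $(w,x)$ by $(M,S)$, so that $dM\,dS=w\,dw\,dx$. On witnesses the new density is at most
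\[
Ct^{-3}m^{-2-2\sigma}(1-M)^{\alpha+3\sigma-1}.
\]
Moreover $M,S\in[0,1]$, and $y_1,y_2$ are within $\ell$ of $S/M$. The integral of the last factor over these four variables is thus at most $C\ell^2$.

Fix the \emph{background}, consisting of $\mu',M,S,y_1,y_2,\gamma$ and the seed. It remains to show that the set of $u=(u_1,u_2)\in[0,\bar m]^2$ that give a witness has area at most $CJ^2\bar m\,r/d$.

\textbf{Step 2: describe the responses.} Let $v(q)=((q-y_1)_+,(q-y_2)_+)$. The three atoms contribute to $\int|q-y|\,\mu(dy)$ the amount
\begin{equation}\label{eq:three}
\begin{cases}S-Mq,&q<y_1,\\ S-Mq+2\langle u,v(q)\rangle,&y_1\le q<x,\\ Mq-S,&q>x.\end{cases}
\end{equation}
All other terms of~\eqref{eq:f} are determined by the background. Let $z$ be the first query within $r$ of $x$. Call an earlier query \emph{informative} if it lies in $[y_1,x)$. For a witness there is no informative query under the first-order oracle, and at most one under the value oracle.

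The interval $W=[y_1,y_1+3\ell/2]$ is determined by the background. It contains $z$ and any informative query, and all its points are within $\ell$ of $x$. Number the queries that fall in $W$. Say that $z$ is the $j$th and the informative query is the $i$th, with $i=0$ if there is none. Then $0\le i<j\le J$, so there are at most $J^2$ possible pairs.

Restrict to witnesses with a given pair $(i,j)$. Before $z$, every query other than the informative one is answered by the first line of~\eqref{eq:three} if it is less than $y_1$, and by the third line otherwise. This rule does not involve $u$. By induction along the run, the informative query $q$ is therefore the same for all these witnesses.

Put $p=\max\{q,y_2\}$, or $p=y_2$ if $i=0$. The vector $v(q)$ is a multiple of $v(p)$, so the informative response is a function of $\langle u,v(p)\rangle$. Continuing the induction, $z$ is also a function of $\langle u,v(p)\rangle$. Since $x-p\ge\min\{d,\ell/4\}$, we have $z-p\ge d/4-r\ge d/8$.

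\textbf{Step 3: bound the area.} As $z>y_2$,
\[
|S-Mz+\langle u,v(z)\rangle|=w|x-z|\le r.
\]
On each line $\langle u,v(p)\rangle=\text{constant}$, all our witnesses share the same $z$. Along that line, $\langle u,v(z)\rangle$ changes per unit length by
\[
\frac{|\det(v(p),v(z))|}{\|v(p)\|}=\frac{(y_2-y_1)(z-p)}{\|v(p)\|}\ge\frac{(\ell/4)(d/8)}{2\ell}=\frac d{64}.
\]
So the witnesses on the line lie in a segment of length $128r/d$. The square $[0,\bar m]^2$ has width at most $\sqrt2\,\bar m$ in every direction. Fubini's theorem and a sum over $(i,j)$ give the required area bound.

Reflecting $[0,1]$ changes~\eqref{eq:f} only by an additive constant determined by the background, and exchanges the one-sided derivatives. Neither change affects the argument.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Take $m=2^{-\ell^{-3}}$, $\bar m=1$, $t=\ell$, and $K=\lceil\ell^{-2}\rceil$. We have
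\[
\max_{i\le K}\log\frac1{w_i}\le\sum_{i\le K}\log\frac1{V_i(1-V_i)},
\]
and the right side has mean at most $CK$. By Markov's inequality, $w_1,\dots,w_K\ge m$ with probability at least $1-C\ell$. Except with probability $C\ell^{-1}e^{-c/\ell}$, every subinterval of $[0,1]$ of length $\ell/4$ contains one of $U_1,\dots,U_K$. Together with Lemma~\ref{lem:prior}(a,b), this shows that $\cH$ and its mirror image both hold with probability at least $1-C\ell$.

Let $d_j=\ell m^{3j}$ for $0\le j\le\kappa$. Then $d_\kappa\ge2^{-13\ell^{-3}}\ge\ell'$. Suppose the first query within $\ell'$ of $X^*$ is preceded by fewer than $\kappa$ queries within $\ell$. Then one of the $\kappa$ ranges $(d_{j+1},d_j]$ contains none of their distances from $X^*$. Consider the first query within $d_{j+1}$. No query before it is within $d_j$, and at most $2s+1$ are within $\ell$. One side of $X^*$ contains at most $s$ of the latter. So $\cE(\ell,d_j,d_{j+1},\kappa)$ or its mirror image occurs. By Lemma~\ref{lem:key}, the total probability of these events is at most $C\ell+Cm/\ell=O(\ell)$.
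\end{proof}

\section{Extension to Pitman--Yor Priors}

When $\sigma>0$, the atoms near the median are polynomially rather than exponentially small. This changes the rate, but the fixed-budget overhead remains bounded as $\epsilon\to0$. Let $\rho$ be the positive root of $\rho^{s+1}=\rho^s+1/\sigma$. Thus $\rho=1+1/\sigma$ for the first-order oracle, and $\rho=(1+\sqrt{1+4/\sigma})/2$ for the value oracle.

\begin{theorem}[Pitman--Yor Query Complexity]\label{thm:py}
Let $0<\sigma<1$, $2\epsilon\le\delta$ and $H\delta^{1-\sigma}<1/(20L)$.
\begin{enumerate}
\item[(a)] For fixed $\delta$ and $L$, as $\epsilon\to0$,
\[
\overline N(\epsilon,\delta,L)=(1+o(1))\,\frac{2L}{\log\rho}\,\log\log\frac1\epsilon.
\]
\item[(b)] We have $N(\epsilon,\delta,L)\le\log_b(1/\epsilon)+CL\log(2L)$. If $L\ge C$, $\delta\ge2^{-\sqrt L}$ and $\epsilon\le2^{-L}$, then also $N(\epsilon,\delta,L)\ge\log_b(1/\epsilon)+cL\log L$.
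\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
The proof of the upper bound in Theorem~\ref{thm:fixed} applies until its final estimate of $B$. Now $g_k=2^{k-1}$, so~\eqref{eq:B} gives $B=O(L\log(2L))$. This proves the upper bound in (b).

For (a), by Lemma~\ref{lem:decoy} it suffices to give a non-private search with the stated cost for $L=1$. Fix $\beta\in(1,1/\sigma)$, and let
\[
\ell_0=1/\log\log(1/\epsilon),\qquad\ell_1=\ell_0^2,\qquad\ell_{k+1}=\ell_k\,\ell_{k-s}^{\,\beta}\quad(k\ge1).
\]
Use golden-section search to find $z_0=z_1$ within $\ell_1/2$ of $X^*$. For $k=0,1,\dots$, query $z_k\pm\ell_k$. For $k\ge1$, let $z_{k+1}$ be the crossing of the left line through $z_{k-s}-\ell_{k-s}$ and $z_k-\ell_k$ with the analogous right line. These lines are tangents if $s=0$. Once $\ell_k\le\epsilon/4$, query the stencil of $z_k$ at scale $\epsilon/4$, and output $z_k$ if it passes. If it fails, or if any earlier step is undefined, run the search of Section~\ref{sec:prelim} from level $0$. The procedure is always $\epsilon$-accurate.

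By Lemma~\ref{lem:prior}(c), the events $G(\ell_k,\ell_k^\beta)$ all hold with probability $1-o(1)$. On their intersection, we claim that $|z_k-X^*|\le\ell_k/2$ for every $k$. Indeed, since $\ell_k<\ell_{k-1}/3$, the induction hypothesis puts the query points in the order required by Lemma~\ref{lem:cross}. That lemma then gives $|z_{k+1}-X^*|\le\frac25\ell_k\ell_{k-s}^\beta$. In particular, the final stencil passes.

Since $k_\epsilon=O(\log\log(1/\epsilon))$, Lemma~\ref{lem:search} shows that the fallback adds $o(\log\log(1/\epsilon))$ to the expected cost. So does the initial search. Finally, $\log(1/\ell_k)\ge c\lambda^k$, where $\lambda>1$ solves $\lambda^{s+1}=\lambda^s+\beta$. The main loop thus costs at most $(2+o(1))\log\log(1/\epsilon)/\log\lambda$. Let $\beta\uparrow1/\sigma$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
\textbf{Step 1: exclude fast progress at all small scales.} Fix $\eta\in(0,1)$, and let $a_0\ge\max\{3,1/\eta\}$ be an integer. For integers $a_0\le a\le a'$, apply Lemma~\ref{lem:key} with
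\[
\ell=2^{-a},\quad d=2^{-a'},\quad r=d^{1+7\eta}\ell^{1/\sigma},\quad t=\ell^\eta,\quad m=\ell^{1/\sigma+\eta},\quad\bar m=2m,\quad J=a_0^2.
\]
The resulting bound is at most $Ca_0^4\ell^{-6\eta}d^{7\eta}\le Ca_0^42^{-\eta a'}$. Its sum over $(a,a')$ tends to $0$ as $a_0\to\infty$.

Almost surely, the $i$th largest weight of $\mu$ is asymptotic to a positive finite random multiple of $i^{-1/\sigma}$~\cite{PY}. The number of weights in $[m,2m]$ therefore has order $m^{-\sigma}=\ell^{-1-\sigma\eta}$. Their locations are independent and uniform. By the Borel--Cantelli lemma, applied conditionally on the weights, they meet every subinterval of length $\ell/4$ for all large $a$. Also $w^*>0$ and $0<X^*<1$ almost surely. Hence $\cH$ and its mirror image hold for all large $a$.

It follows that, with probability tending to $1$ as $a_0\to\infty$, uniformly over strategies, none of these events $\cE$ or their mirror images occurs. Assume this from now on.

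\textbf{Step 2: count the queries near $X^*$.} Let $\rho_\eta>1$ solve $\rho_\eta^{s+1}=(1+8\eta)\rho_\eta^s+1/\sigma$. We claim that, for $a_0<D\le\log(1/\epsilon)$,
\begin{equation}\label{eq:pycount}
Q(2^{-a_0},2^{-D})\ge\min\Big\{a_0^2,\ \frac{2\log(D/a_0)}{\log\rho_\eta}-4\Big\}.
\end{equation}
Suppose the left side is less than $a_0^2$. Call $\log(1/|q-X^*|)$ the \emph{depth} of $q$. Let $D_1\le\dots\le D_K$ be the depths of the counted queries to the left of $X^*$, and put $D_{K+1}=D$. Define
\[
e_{-1}=e_0=a_0,\qquad e_{k+1}=\lceil(1+7\eta)e_k+e_{k-s}/\sigma\rceil.
\]
By induction, $e_k\le a_0\rho_\eta^{k+1}$.

We show that $D_k<e_k$ for $1\le k\le K+1$. If not, let $k+1$ be the first index where this fails. Take $(a,a')=(e_{k-s},e_k)$, so that $r\ge2^{-e_{k+1}}\ge2^{-D_{k+1}}$. Before the first query within $r$ of $X^*$, the left queries of depth at least $a_0$ are among those indexed by $1,\dots,k$. None of them has depth at least $e_k$, and at most $s$ have depth at least $e_{k-s}$. So $\cE$ occurs, a contradiction.

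Thus $D<a_0\rho_\eta^{K+2}$. The same argument applies on the right, and~\eqref{eq:pycount} follows.

\textbf{Step 3: use privacy.} For (a), take $D=\log(1/\epsilon)$ and $a_0=\lceil\log D\rceil$. With probability $1-o(1)$, at least $(2-o(1))\log D/\log\rho_\eta$ queries are within $\delta/2$ of $X^*$. Apply~\eqref{eq:amgm} with no queries discarded and with $a$ equal to this count. Then let $\eta\to0$.

For (b), take $\eta=1/2$, $D=L$ and $a_0=\lceil\sqrt L\rceil+1$. For large $L$, with probability at least $3/4$, the first query within $2^{-L}$ of $X^*$ is preceded by at least $c\log L$ queries within $\delta/2$. Let $n_0=\lfloor\frac12cL\log L\rfloor$. By privacy, the expected number of queries within $\delta/2$ among the first $n_0$ is at most $n_0/L$. So this number is below $c\log L$ with probability at least $1/2$. With positive probability both events hold, and then none of the first $n_0$ queries is within $2^{-L}$. Lemma~\ref{lem:resist} gives $N\ge n_0+\log_b(1/\epsilon)-2L$, as required.
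\end{proof}

\begin{remark}[Other Priors]
Consider any prior on $\cF$ under which $X^*$ is almost surely an interior kink. Suppose the law of $X^*$ is continuous and gives mass less than $1/(20L)$ to each interval of length $\delta$. Then the fixed-budget overhead is again bounded independently of $\epsilon$.

To see this, define $w^*$ and $R$ from the measure $(f^*)''$, and let $\theta=2^{-2\kappa L}$. As $h\downarrow0$, the events $G(h,\theta)$ increase to an event of probability one. Choose $h_1=2^{-g_1}$ with $\PP(G(h_1,\theta)^c)\le1/(4L^2)$, and put $h_{k+1}=\theta h_k$ for $k\ge1$. Run the strategy of Theorem~\ref{thm:fixed} with $k_0=0$. Then $B=O(L)$, and with probability at least $1-1/(2L)$ every candidate has $Z=O(g_1)$. Taking $A$ of order $g_1$ gives $N\le\log_b(1/\epsilon)+O(Lg_1)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{CG} E. W. Cheney and A. A. Goldstein. Newton's method for convex programming and Tchebycheff approximation. \emph{Numer. Math.}, 1:253--268, 1959.
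\bibitem{Han} K. Handa. The two-parameter Poisson--Dirichlet point process. \emph{Bernoulli}, 15:1082--1116, 2009.
\bibitem{Kel} J. E. Kelley. The cutting-plane method for solving convex programs. \emph{J. Soc. Indust. Appl. Math.}, 8:703--712, 1960.
\bibitem{Kie} J. Kiefer. Sequential minimax search for a maximum. \emph{Proc. Amer. Math. Soc.}, 4:502--506, 1953.
\bibitem{LM} C. Lemar\'echal and R. Mifflin. Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions. \emph{Math. Program.}, 24:241--256, 1982.
\bibitem{MS} R. Mifflin and J.-J. Strodiot. A rapidly convergent five-point algorithm for univariate minimization. \emph{Math. Program.}, 62:299--319, 1993.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NRW} E. Novak, K. Ritter, and H. Wo\'zniakowski. Average-case optimality of a hybrid secant-bisection method. \emph{Math. Comp.}, 64:1517--1539, 1995.
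\bibitem{OT} I. F. D. Oliveira and R. H. C. Takahashi. An enhancement of the bisection method average performance preserving minmax optimality. \emph{ACM Trans. Math. Softw.}, 47(1), 2021.
\bibitem{OH} L. Orseau and M. Hutter. Line search for convex minimization. arXiv:2307.16560, 2023.
\bibitem{PY} J. Pitman and M. Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25:855--900, 1997.
\bibitem{Set} J. Sethuraman. A constructive definition of Dirichlet priors. \emph{Statist. Sinica}, 4:639--650, 1994.
\bibitem{SZ} C. Sun and L. Zhou. Privacy-resolution tradeoff for adaptive noisy twenty questions estimation. arXiv:2601.16825, 2026.
\bibitem{THL} W. Tang, C.-J. Ho, and Y. Liu. Optimal query complexity of secure stochastic convex optimization. In \emph{NeurIPS}, 2020. arXiv:2104.01926.
\bibitem{TXX} J. N. Tsitsiklis, K. Xu, and Z. Xu. Private sequential learning. In \emph{COLT}, 2018.
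\bibitem{XXY} J. Xu, K. Xu, and D. Yang. Learner-private convex optimization. arXiv:2102.11976, 2021.
\bibitem{XXY19} J. Xu, K. Xu, and D. Yang. Optimal query complexity for private sequential learning against eavesdropping. In \emph{AISTATS}, 2021. arXiv:1909.09836.
\bibitem{Xu} K. Xu. Query complexity of Bayesian private learning. In \emph{NeurIPS}, 2018. arXiv:1911.06903.
\end{thebibliography}

\appendix

\section{Sums over atoms of the Pitman--Yor process}\label{app:palm}

The stick-breaking weights $(w_i)$ have the same law as their size-biased permutation~\cite{PY}. So an atom picked with probability equal to its mass has a uniform location and an independent $\mathrm{Beta}(1-\sigma,\alpha+\sigma)$ mass. Deleting it and renormalizing leaves an independent $\mathrm{PY}(\sigma,\alpha+\sigma)$ measure. Dividing the Beta density by the mass gives the case $k=1$ of the following standard formula (compare~\cite{Han}). For $\psi\ge0$,
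\begin{equation}\label{eq:palm}
\E\sum\psi(\mathbf y,\mathbf u,\mu)=C_k\int_{[0,1]^k}\int_{M<1}\E\,\psi\Big(\mathbf y,\mathbf u,\sum_{i=1}^ku_i\delta_{y_i}+(1-M)\mu'\Big)\frac{(1-M)^{\alpha+k\sigma-1}}{\prod_iu_i^{1+\sigma}}\,d\mathbf u\,d\mathbf y.
\end{equation}
The sum on the left is over ordered $k$-tuples of distinct atoms, with locations $\mathbf y$ and masses $\mathbf u$. On the right, $M=\sum_iu_i$ and $\mu'\sim\mathrm{PY}(\sigma,\alpha+k\sigma)$.

For the induction step, apply the case $k=1$ to $\mu'$, and write $u_{k+1}=(1-M)v$. Then
\[
(1-M)^{\alpha+k\sigma-1}\,v^{-1-\sigma}(1-v)^{\alpha+(k+1)\sigma-1}\,dv=u_{k+1}^{-1-\sigma}(1-M-u_{k+1})^{\alpha+(k+1)\sigma-1}\,du_{k+1}.
\]

\section{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

Write $\mu=V_1\delta_{U_1}+(1-V_1)\mu'$, where $\mu'\sim\mathrm{PY}(\sigma,\alpha+\sigma)$ is independent of $(U_1,V_1)$. If $X^*\ne U_1$, then almost surely $V_1<1/2$, and $X^*$ is the $p$-quantile or the $(1-p)$-quantile of $\mu'$, where $p=1/(2-2V_1)$. On $(1/2,1)$, the density of $p$ is at most $C(p-1/2)^{-\sigma}$. The levels whose $\mu'$-quantile lies in a set $A$ have Lebesgue measure $\mu'(A)$. Hence, for any Borel set $A$ determined by $\mu'$,
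\begin{equation}\label{eq:quant}
\PP\{X^*\ne U_1,\ X^*\in A\}\le C\,\E\big[\mu'(A)^{1-\sigma}\big]\le C\big(\E\mu'(A)\big)^{1-\sigma}.
\end{equation}

For (a), take $A=I$ and use $\E\mu'(I)=\PP\{U_1\in I\}=|I|$.

For (b), take $A=\{x:\mu'(\{x\})<2t\}$. By size-biasing, $\E\mu'(A)=\PP\{V_2<2t\}\le Ct^{1-\sigma}$. If $w^*<t$, then either $V_1<t$ or the event in~\eqref{eq:quant} occurs. This proves (b).

For (c), put $\Lambda(m)=\log(2/m)$ if $\sigma=0$, and $\Lambda(m)=m^{-\sigma}$ otherwise. Let $I$ be an interval and $m\in(0,1]$. If $\mu'(I)>m$, then the sum of $\min\{1,u/m\}$ over the masses $u$ of the atoms of $\mu'$ in $I$ is at least $1$. So~\eqref{eq:palm} gives
\[
\PP\{\mu'(I)>m\}\le C|I|\int_0^1\min\{1,u/m\}\,u^{-1-\sigma}(1-u)^{\alpha+2\sigma-1}\,du\le C|I|\Lambda(m).
\]
Now apply~\eqref{eq:palm} to count the atoms of $\mu$ that have mass at least $t$ and have other mass exceeding $m$ within distance $3h$. This gives
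\[
\PP\{w^*\ge t,\ R(3h)>m\}\le Ch\Lambda(m)\int_t^1u^{-1-\sigma}(1-u)^{\alpha+\sigma-1}\,du\le Ch\Lambda(m)\Lambda(t).
\]
Combining this with (a) and (b), we obtain
\[
\PP(G(h,\theta)^c)\le Ch^{1-\sigma}+Ct^{(1-\sigma)^2}+Ch\Lambda(t)\Lambda(\theta t/5).
\]
For $\sigma=0$, take $t=h$. For $\sigma>0$ and $\theta=h^\beta$, take $t=h^{(1-\sigma\beta)/4}$. \qed

\end{document}
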